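# The Computational Cost of Negative Sampling in Latent Space Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a latent space model to a hypergraph on $n$ nodes involves $\binom nm$ candidate hyperedges of order $m$. Negative sampling evaluates only a few of them, but it must first find informative ones. We study the cost of this search in the model of Nie et al. (2026), in terms of the signal strength $\kappa=\max_i\|z_i\|^2/\sqrt r$ of the latent positions $z_i\in\mathbb R^r$. We construct a randomized sampler that, with high probability, draws candidates exactly in proportion to their fitted odds. Its cost per draw is $m^{O(\kappa)}$ times a fixed polynomial in the input size, in every dimension. Under the randomized exponential time hypothesis (ETH), this exponent is optimal up to a constant factor when $\kappa\asymp\log n$ and $m\asymp\log^8n$. For each large fixed order and $\kappa\le16\log n$, the optimal exponent of $n$ is $O(\log m)$ and, under randomized Gap-ETH, $\Omega(\log\log m)$. The existing proposal can require exponent $m/2$. The two conditional lower bounds apply to every sampler that is given the true parameters but not the observed hyperedges.

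## 1 Introduction

Hypergraphs describe interactions among groups, such as the teams that write papers. A latent space model assigns a position to each node and an occurrence probability to each group. Its likelihood has a term for every absent group, so it quickly becomes too large to evaluate as the groups grow. Negative sampling keeps the observed groups, draws some absent ones, and corrects the log odds for the sampling (Fithian and Hastie 2014; Wang et al. 2021).

Nie et al. (2026) developed this idea into the method CINE. To propose a candidate of order $m$, CINE scores all candidates of a lower order $h$, selects one as a seed, and completes it with uniformly drawn nodes. Their Corollary 1 measures a proposal by its *coverage* $a$, the smallest ratio of a proposal probability to the corresponding normalized occurrence probability. With $\mu$ expected hyperedges, a budget of $B$ draws retains at least a fraction $aB/(\mu+aB)$ of the information. For fixed orders and bounded positions, $a$ is a constant. However, the uniform component of their proposal guarantees only $a\gtrsim\exp(-2m\kappa)$, and scoring the seeds takes order $n^{m-1}$ operations when $h=m-1$. They leave open the design of samplers that build a candidate incrementally.

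The dependence on $\kappa$ matters for the data that motivate CINE. In the coauthorship data of Nie et al. (2026), about 37% of the teams with at least four members contain an earlier team of two or three. Under the model, a given candidate contains a present pair or triple with probability at most $m^3\exp(4\kappa)(\varrho_2+\varrho_3)$, where $\varrho_2$ and $\varrho_3$ are the expected densities of those orders. If $m$ is fixed and these densities decay polynomially in $n$, a constant rate of overlap therefore requires $\kappa\gtrsim\log n$.

Earlier work does not determine the cost in this range. Chatterjee and Diaconis (2018) find the sample size needed with a given proposal, and Lee et al. (2022) show that Gaussian noise can fail exponentially in noise-contrastive estimation. Neither bounds the time needed to construct a better proposal. The closest algorithms concern Ising models. Jain et al. (2019) approximate the free energy to an additive error that grows with the system, which does not yield coverage. Koehler et al. (2022) sample a model with positive semidefinite interaction matrix $A$ in time $(n\|A\|)^{O(d+1)}$, where $d$ counts the eigenvalues above one. In the hypergraph model, all $r$ nonzero eigenvalues can be large.

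Our sampler rests on the observation that a partly built candidate predicts its own completion. The score depends on a candidate essentially through its mean position, and a random part of about $j$ nodes estimates that mean with squared error $O(\kappa/j)$. Summed over $j$, these errors cost only $O(\kappa\log m)$ in log coverage. This harmonic sum is familiar from follow-the-leader prediction (Cesa-Bianchi and Lugosi 2006), and Mathieu and Schudy (2008) used random processing orders for dense optimization.

We make four contributions. (i) We give a proposal with coverage $m^{-O(1+\kappa)}$ for the fitted odds, valid for every position matrix, and turn it into a sampler with known inclusion probabilities. (ii) Under randomized ETH, we show that for an absolute $c>0$, every sampler running in time $n^{O(1)}m^{c\kappa}$ loses almost all the information on some instances with $\kappa\asymp\log n$ and $m\asymp\log^8n$. (iii) Under randomized Gap-ETH, we show that the exponent of $n$ must grow with the order even when the order is fixed and $\kappa\le16\log n$. (iv) At fixed order, we give an example with $\kappa\le3\log n$ on which CINE needs time $n^{m/2-o(1)}$ to retain half the information, while our sampler needs $n^{O(\log m)}$. In (ii) and (iii), samplers know the true parameters and do not see the observed hyperedges.

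## 2 Methodology

### 2.1 Latent Space Model and Retained Information

Fix an order $2\le m<n$, and let $\Omega_m$ be the family of $m$-subsets of $[n]$. Given positions $Z=(z_1,\dots,z_n)^\top$ and an intercept $\beta$, each $e\in\Omega_m$ is present independently with probability $p(e)=\operatorname{logit}^{-1}\{\eta(e)\}$, where
$$
\eta(e)=\beta+s(e),\qquad s(e)=\Big\{r\binom m2\Big\}^{-1/2}\sum_{\{i,j\}\subseteq e}z_i^\top z_j .
$$
Write
$$
\mu=\sum_{e\in\Omega_m}p(e),\qquad \Xi=\sum_{e\in\Omega_m}\exp\{s(e)\},\qquad P(e)=\exp\{s(e)\}/\Xi .
$$
Thus $P$ is proportional to the odds of occurrence.

Suppose that an absent candidate $e$ is sampled with probability $\pi(e)$. Following Nie et al. (2026), the full and retained information matrices are
$$
F=\sum_e p(1-p)\,\nabla\eta\nabla\eta^\top,\qquad
J=\sum_e\frac{p(1-p)\pi}{p+(1-p)\pi}\,\nabla\eta\nabla\eta^\top . \tag{1}
$$
Each term is evaluated at $e$, and the gradient is taken in $(Z,\beta)$. The scalar weight in $J$ is at most $\min\{p(e),\pi(e)\}$.

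We rescale the positions as $x_i=[m^2/\{r\binom m2\}]^{1/4}z_i$. Then $R=\max_i\|x_i\|$ satisfies $\sqrt2\,\kappa\le R^2\le2\kappa$, and
$$
s(e)=\frac m2\|\bar x_e\|^2+\sum_{i\in e}\alpha_i,\qquad \bar x_e=\frac1m\sum_{i\in e}x_i,\qquad \alpha_i=-\frac{\|x_i\|^2}{2m}. \tag{2}
$$

### 2.2 Growing a Candidate in Rounds

For $g\in\mathbb R^r$, define selection probabilities
$$
\vartheta_i(g)=\operatorname{logit}^{-1}\{\alpha_i+g^\top x_i-\nu(g)\},
$$
where $\nu(g)$ is the unique number for which $\sum_i\vartheta_i(g)=m$.

A *schedule* $\sigma$ assigns each node $i$ an independent uniform round $\sigma_i\in\{0,\dots,m-1\}$. In round $j$, each node with $\sigma_i=j$ is selected independently with probability $\vartheta_i(g_j)$, where
$$
g_0=0,\qquad g_j=\frac1j\sum_{i\text{ selected before round }j}x_i\quad(j\ge1). \tag{3}
$$
Let $Q_\sigma(e)$ be the probability that the selected set is $e$. It can be evaluated by replaying (3) on $e$. Selected sets whose size differs from $m$ are discarded.

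### 2.3 Computation

To obtain explicit inclusion probabilities, we mix several fixed schedules and then thin the draws. For a failure probability $\delta\in(0,1)$, put
$$
a=\frac{(\mathrm e^5m)^{-\kappa}}{7\sqrt m},\qquad \Lambda=m\log n+2m\kappa+\log(1/a)+2,
$$
$$
K=\lceil\Lambda\{m\log n+\log(2/\delta)\}\rceil,\qquad a_0=a/(\mathrm e^2K).
$$

**Algorithm 1.** The input consists of $Z$, $m$, $\delta$, a budget $B$, and a tolerance $\epsilon\in(0,1/2]$.

1. Draw $K$ schedules and let $\bar Q$ be the average of their laws $Q_\sigma$. Set $W(e)=\exp\{s(e)\}/\bar Q(e)$ for $e\in\Omega_m$, and $W(e)=0$ otherwise.
2. Let $\widehat\Xi$ be the mean of $W$ over $\lceil3\log(4/\delta)/(a_0\epsilon^2)\rceil$ draws from $\bar Q$.
3. Make a Poisson$(2B/a_0)$ number of new draws from $\bar Q$. Keep each draw $e\in\Omega_m$ with probability $\min\{1,a_0W(e)/(2\widehat\Xi)\}$.

By Poisson thinning, given Steps 1 and 2, candidates are included independently with probabilities
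$$
\pi(e)=1-\exp\Big[-B\min\big\{2\bar Q(e)/a_0,\ \exp\{s(e)\}/\widehat\Xi\big\}\Big]. \tag{4}
$$
These can be used directly in the corrected loss of CINE. We count arithmetic operations, exponentials and logarithms at unit cost. The algorithm computes $\nu(g)$ by bisection to accuracy $1/n$, and $\bar Q$ refers to this implemented proposal.

## 3 Theory

### 3.1 Sampling Properties

We first show that no choice of seeds can repair uniform completion. Divide $n\ge32$ nodes into $G\ge2$ equal groups of size at least $2m$. Place the groups at the vertices of a centered regular simplex in dimension $r=G-1$, scaled so that
$$
z_i^\top z_j/\sqrt r=3\log n\,[\mathbf 1\{i,j\text{ are in the same group}\}-1/G].
$$
Then $\kappa\le3\log n$.

**Proposition 1 (Limit of uniform completion).** *In this example, suppose $\max_ep(e)\le1/2$. Consider a Poisson$(B)$ number of draws, each of which selects a seed of order $2\le h<m$ from an arbitrary distribution and completes it uniformly. If $J\succeq F/2$, then $B\ge\mu G^{m-h}/8$.*

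CINE also scores $\binom nh$ seeds. For fixed $m$, groups of size $n^{o(1)}$, and $\mu\ge1$, its cost is therefore at least $n^{m/2-o(1)}$ for every $h$. The proposal of Section 2.2 avoids this cost.

**Theorem 1 (Coverage in every dimension).** *For every $Z$, every $2\le m<n$, and every $e\in\Omega_m$,*
$$
\mathbb E_\sigma Q_\sigma(e)\ \ge\ \exp\{\mathbb E_\sigma\log Q_\sigma(e)\}\ \ge\ \frac{(\mathrm e^5m)^{-\kappa}}{7\sqrt m}\,P(e).
$$

The factor involves neither $n$ nor $r$. For bounded signal strength, it decays only polynomially in the order. Thinning then removes the remaining discrepancy between the proposal and $P$.

**Theorem 2 (Sampling in proportion to the odds).** *The expected cost of Algorithm 1 is at most*
$$
(B+\epsilon^{-2})\,nr\,(\mathrm e^5m)^{\kappa}\operatorname{poly}\{m,\kappa,\log(n/\delta)\},
$$
*for a fixed polynomial. With probability at least $1-\delta$ over Steps 1 and 2, we have $|\widehat\Xi/\Xi-1|\le\epsilon$ and*
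$$
\pi(e)=1-\exp\{-(B\,\Xi/\widehat\Xi)P(e)\}\qquad\text{for all }e\in\Omega_m .
$$

In applications the algorithm is run on a preliminary estimate of $Z$. Its error enters as follows.

**Corollary 1 (Information guarantee).** *Run Algorithm 1 on positions that are independent of the order-$m$ data and whose scores differ from the true scores by at most $\Delta$. On the event of Theorem 2,*
$$
J\succeq\frac{bB}{\mu+bB}F,\qquad b=\frac{\{1-\max_ep(e)\}\exp(-2\Delta)}{1+\epsilon}.
$$

With exact positions and $\max_ep(e)\le1/2$, the budget $B=3\mu$ retains half the information. If $\kappa=O(\log n)$ and $r$ and $\mu$ are polynomial in $n$, this takes time $n^{O(\log m)}$.

### 3.2 Computational Lower Bounds

We now ask whether any sampler can remove the factor $\log m$ from this exponent. Call $(m,Z,\beta)$ *admissible* if $Z$ is centered and has rational entries of at most $\log^2n$ bits, $\beta$ is an integer, and
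$$
r\le\log n,\qquad\kappa\le16\log n,\qquad\max_ep(e)\le1/2,\qquad n^2/2\le\mu\le3n^2 .
$$

A *sampler* is any randomized algorithm that receives $(m,Z,\beta)$ and lists candidates. Its running time is measured in the worst case, and $\pi(e)$ is the probability that it lists $e$. We call it *informative* on an instance if $\operatorname{tr}J\ge1$.

This requirement is weak, since $\operatorname{tr}F\ge\mu/2\ge n^2/4$. For large $n$, Algorithm 1 meets it in time $n^{O(\log m)}$ with $B=9n^2$ and $\epsilon=\delta=1/2$. Indeed, capping the number of draws at twice its mean and allowing for the failure event reduce each $\pi(e)$, and hence $J$, by at most a constant factor.

**Assumption 1 (Randomized ETH).** For some $\delta_0>0$, no bounded-error randomized algorithm decides 3-colorability of $N$-vertex graphs in time $O(2^{\delta_0N})$.

**Assumption 2 (Randomized Gap-ETH).** For some $\delta_0,\varepsilon_0>0$ and some integer $d_0$, no bounded-error randomized algorithm solves the following problem in time $O(2^{\delta_0N})$. Given a 3-CNF formula on $N$ variables, each in at most $d_0$ clauses, distinguish whether it is satisfiable or every assignment violates at least $\varepsilon_0N$ clauses.

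Assumption 1 is equivalent to the usual statement for 3-SAT (Impagliazzo et al. 2001). Assumption 2 is the hypothesis of Dinur (2016) and Manurangsi and Raghavendra (2017), after the degree reduction of Papadimitriou and Yannakakis (1991).

**Theorem 3 (Optimality of the exponent).** *Under Assumption 1, there is $c>0$ such that the following holds for every constant $C$. No sampler with running time $n^{C+c\log m}$ is informative on all admissible instances with $n$ sufficiently large and $\{(\log n)/10\}^8\le m\le(\log n)^8$. Nor can a bounded-error algorithm with this running time approximate $\Xi$ within a factor of two on all these instances.*

Since $\kappa\le16\log n$, Theorem 3 excludes the running time $n^{C}m^{c\kappa/16}$. On these instances, the cost of informative sampling is thus $n^{\Theta(\log m)}$. In particular, the factor $m^{O(\kappa)}$ in Theorem 2 cannot be replaced by $\exp\{O(\kappa)\}$ times any fixed polynomial. The next theorem treats fixed orders, as in the theory of CINE.

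**Theorem 4 (Fixed orders).** *Under Assumption 2, there are $c>0$ and $m_1$ such that, for each fixed $m\ge m_1$, no sampler with running time $O(n^{c\log\log m})$ is informative on all admissible instances of order $m$ with $n$ sufficiently large.*

**Remark 1 (Scope).** The samplers receive the true positions, so the obstacle persists even with a perfect preliminary estimate. A sampler in Theorem 3 can also simulate data of any bounded order in polynomial time. The theorems do not cover methods that inspect observed hyperedges of high order, for example by exchanging one of their nodes.

## 4 Discussion

Order and signal strength enter the cost of our sampler through the product $\kappa\log m$. Theorem 3 shows that, under ETH, this product cannot be reduced by more than a constant factor in a guarantee valid for all instances. We do not claim optimality when $\kappa$ is bounded. The constants are large, and we make no claim about running times at the small orders simulated by Nie et al. (2026).

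Two questions remain. At fixed order, our bounds on the exponent of $n$ leave a gap between $\log\log m$ and $\log m$. It is also open whether a sampler that starts from observed hyperedges can retain nearly all the information in polynomial time.

## Supplementary Material: Proofs

### A.1 Proof of Proposition 1

Call a candidate *split* if it meets more than one group. Suppose its largest intersection with a group has size $m-j$, where $j\ge1$. Each of its nodes is then separated from at least $j$ others, which gives at least $mj/2$ separated pairs. Its score is below that of an unsplit candidate by at least
$$
\frac{mj}2\binom m2^{-1/2}3\log n\ge2j\log n .
$$
There are at most $G\binom{n/G}{m-j}n^j\le G\binom{n/G}{m}n^j$ such candidates. Hence $P(\text{split})\le\sum_{j\ge1}n^{-j}\le2/n$. Since $\exp(\eta)/2\le p\le\exp(\eta)$, the split candidates have $\sum p(e)\le4\mu/n$.

A uniform completion of any seed is unsplit with probability at most $G^{-(m-h)}$. The intercept entries of (1) therefore satisfy $J_{\beta\beta}\le BG^{-(m-h)}+4\mu/n$ and $F_{\beta\beta}\ge\mu/2$. The claim follows from $n\ge32$. ∎

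### A.2 Proof of Theorem 1

*Step 1: a fixed vector $g$.* Let $\Pi_g$ select all nodes independently with probabilities $\vartheta_i(g)$. The number selected has mean $m$ and variance at most $m$. With probability at least $3/4$, it is one of the at most $5\sqrt m$ integers within $2\sqrt m$ of $m$. A sum of independent Bernoulli variables with integer mean has its mode at that mean (Darroch 1964). Thus $\Pi_g(\Omega_m)\ge1/(7\sqrt m)$.

Completing the square in (2), as in the transform of Hubbard (1959), gives
$$
\sum_{i\in e}(\alpha_i+g^\top x_i)=s(e)-\frac m2\|g-\bar x_e\|^2+\frac m2\|g\|^2 .
$$
Conditional on $\Omega_m$, the law $\Pi_g$ is therefore proportional to $\exp\{s(e)-m\|g-\bar x_e\|^2/2\}$. These weights sum to at most $\Xi$, so
$$
\log\Pi_g(e)\ge\log\frac{P(e)}{7\sqrt m}-\frac m2\|g-\bar x_e\|^2 . \tag{A.1}
$$

*Step 2: averaging over schedules.* Fix $e$. Let $f_i(g)=\log\vartheta_i(g)$ for $i\in e$ and $f_i(g)=\log\{1-\vartheta_i(g)\}$ otherwise. Monotonicity of the logistic function gives $|\nu(g)-\nu(g')|\le R\|g-g'\|$. Each $f_i$ is 1-Lipschitz in the log odds, and hence $2R$-Lipschitz in $g$.

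Along a run that produces $e$,
$$
g_j=\frac1j\sum_{i\in e}\mathbf 1\{\sigma_i<j\}x_i\quad(j\ge1),\qquad \log Q_\sigma(e)=\sum_if_i(g_{\sigma_i}).
$$
Consequently,
$$
\mathbb E\log Q_\sigma(e)=\frac1m\sum_{j=0}^{m-1}\sum_{i=1}^n\mathbb E\{f_i(g_j)\mid\sigma_i=j\}.
$$
If $i\notin e$ or $j=0$, the conditioning has no effect. Otherwise it deletes the term $\mathbf 1\{\sigma_i<j\}x_i/j$ from $g_j$. This term has expected norm at most $R/m$, so dropping the conditioning changes the expectation by at most $2R^2/m$. Summing over the $m$ nodes of $e$,
$$
\mathbb E\log Q_\sigma(e)\ge\frac1m\sum_{j=0}^{m-1}\mathbb E\log\Pi_{g_j}(e)-2R^2 . \tag{A.2}
$$

*Step 3: the harmonic sum.* For $j\ge1$, we have $\mathbb Eg_j=\bar x_e$. Independence of the rounds $\sigma_i$ gives $\mathbb E\|g_j-\bar x_e\|^2\le R^2(1/j-1/m)$. Also $\|g_0-\bar x_e\|^2\le R^2$. These bounds sum to $R^2\sum_{j=1}^m1/j\le R^2(1+\log m)$. By (A.1), (A.2), and $R^2\le2\kappa$,
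$$
\mathbb E\log Q_\sigma(e)\ge\log\frac{P(e)}{7\sqrt m}-\kappa(5+\log m).
$$
The other inequality in the theorem is Jensen's. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Errors of at most $1/n$ in $\nu$ change $\log Q_\sigma(e)$ by at most one. Put $X=-\log Q_\sigma(e)\ge0$ and $t=2-\log\{aP(e)\}$. Theorem 1 gives $\mathbb EX\le t-1$, and $|s|\le m\kappa$ gives $t\le\Lambda$. By Markov's inequality, $\Pr(X\le t)\ge1/\Lambda$.

A union bound over at most $n^m$ candidates shows that, with probability at least $1-\delta/2$, every $e$ has $X\le t$ under at least one of the $K$ schedules. On this event, $\bar Q(e)\ge a_0P(e)$ for all $e\in\Omega_m$.

Then $W$ has mean $\Xi$ and lies in $[0,\Xi/a_0]$. The Chernoff bound gives $|\widehat\Xi/\Xi-1|\le\epsilon$ with conditional probability at least $1-\delta/2$. In that case $\exp\{s(e)\}/\widehat\Xi\le2P(e)\le2\bar Q(e)/a_0$, so (4) takes the stated form.

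One run or replay of (3) costs $O[mn\{r+\log(n(2+\kappa))\}]$, and evaluating $\bar Q$ takes $K$ replays. Multiplying by the expected number of draws proves Theorem 2.

For the corollary, let $\widetilde P$ be the law defined by the supplied positions. Then
$$
\widetilde P(e)\ge\exp(-2\Delta)P(e)\ge\exp(-2\Delta)(1-\max p)\,p(e)/\mu .
$$
Thus $\pi(e)=1-\exp(-v)$ with $v\ge bBp(e)/\mu$. Since $\pi\ge v/(1+v)$, the ratio of the weights in (1) satisfies
$$
\frac{\pi}{p+(1-p)\pi}\ge\frac v{p+v}\ge\frac{bB}{\mu+bB}.\qquad∎
$$

### A.4 A Common Construction for the Lower Bounds

Both reductions use many background nodes, which confine the mean position of a typical candidate to a neighborhood of a product of $k$ circles. A small perturbation then rewards angles that solve a hard problem. Each circle costs only a constant in signal strength, however finely its angle is read. Below, $k$ is sufficiently large and implied constants are absolute unless stated otherwise.

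Write a vector of $\mathbb R^{2k}$ as $k$ planar blocks. Let $\lambda_0$ be the law whose blocks are independent and uniform on the circle of radius two. Its log moment generating function is $\psi_0(g)=\sum_u\log I_0(2\|g_u\|)$, where $I_j$ denotes a modified Bessel function.

Put $\varphi(t)=\log I_0(2t)-t^2/2$. We have $I_0(2t)=\prod_j(1+4t^2/\zeta_j^2)$, where the $\zeta_j$ are the positive zeros of the Bessel function $J_0$. Hence $v\mapsto\varphi(\sqrt v)$ has strictly negative second derivative. Its slope at zero is $1/2$, and $\varphi'(t)\le2-t$. It follows that $\varphi$ has a unique maximizer $t_*\in(0,2]$ on $[0,\infty)$, that $\varphi''(t_*)<0$, and that $\varphi$ decreases quadratically at infinity. For some $c_*>0$ and all $g$, therefore,
$$
\psi_0(g)-\tfrac12\|g\|^2\le\Phi_*-c_*\sum_u(\|g_u\|-t_*)^2,\qquad\Phi_*=k\varphi(t_*). \tag{A.3}
$$
Equality holds on $\mathbb T=\{g:\|g_u\|=t_*\text{ for all }u\}$.

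Let $m_0\le m\le k^8$, where $m_0$ is a large constant. Choose a law $\lambda$ whose density with respect to $\lambda_0$ lies in $[\mathrm e^{-k/4},\mathrm e^{k/4}]$. Its log moment generating function $\psi$ is at least $-k/4$. Also choose $w\in[0,13k]$ and $D\ge0$ with $D^2k\le m$. In dimension $r=2k+1$, we specify the rescaled positions of three types of nodes.

- There are $n_0=\lceil\mathrm e^{9k}\rceil$ *background nodes* at $(y_i,\sqrt k)$, with $y_i$ drawn independently from $\lambda$.
- There are $D$ *probes* at $(y_j,\sqrt k+w/\sqrt k)$, with prescribed $y_j$ satisfying $\|y_j\|^2\le2k$.
- There are $n_1=m(n_0+D)$ *balancing nodes*, all at the point that makes the positions sum to zero.

Then $\mathrm e^{9k}\le n\le\mathrm e^{10k}$ and $5k\le R^2\le198k$. Hence $r\le\log n$ and $\frac14\log n\le\kappa\le16\log n$. Each balancing node has norm at most $R/m$.

For a candidate $e$, let $T_e$ be its set of probes, and let $m\bar y_e$ be the sum of the vectors $y$ over its background nodes and probes. Let $\mathcal N=m^{-1/2}\mathbb Z^{2k}\cap[-4,4]^{2k}$, so that $|\mathcal N|\le(81m)^k$. Say that $g\in\mathcal N$ is *near* $e$ if $\|g-\bar y_e\|^2\le k/m$. The coordinates of $\bar y_e$ lie in $[-3,3]$, so rounding always produces a near point. For a set $T$ of probes, define
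$$
H_j(g)=g^\top y_j+w-\psi(g)-\log\frac{n_0}m,\qquad V(g,T)=m\{\psi(g)-\tfrac12\|g\|^2\}+\sum_{j\in T}H_j(g).
$$

**Lemma A.1.** *Fix $(g^*,T^*)$ with $\|g^*\|\le2\sqrt k$, and fix a family $\mathcal B$ of pairs $(g,T)$ with $g\in\mathcal N$. Call $e$ bad if $(g,T_e)\in\mathcal B$ for some $g$ near $e$. With probability at least $1/2$ over the background nodes,*
$$
P(\text{bad})\le\mathrm e^{O(k)}\sum_{(g,T)\in\mathcal B}\exp\{V(g,T)-V(g^*,T^*)\}.
$$

*Proof.* Suppose $e$ contains $b$ balancing nodes. Their positions sum to a vector of norm at most $R$. Omitting this vector and the terms $\alpha_i$ from (2) changes $s(e)$ by $O(k)$. The last coordinate then contributes $\{(m-b)\sqrt k+|T_e|w/\sqrt k\}^2/(2m)$. Expanding and using $D^2k\le m$ gives
$$
s(e)\le\frac{mk}2+\frac m2\|\bar y_e\|^2+|T_e|w-\frac{bk}2+O(k), \tag{A.4}
$$
with equality up to $O(k)$ if $b=0$.

Set $\Xi_0=\mathrm e^{mk/2}n_0^m/m!$. If $g$ is near $e$, then
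$$
\tfrac m2\|\bar y_e\|^2\le mg^\top\bar y_e-\tfrac m2\|g\|^2+k/2 .
$$
Insert this into (A.4), sum over all candidates with $T_e=T$, and take expectations. Each background node contributes a factor $\mathrm e^{\psi(g)}$. Using $\binom{n_0}{m-l}\le(n_0^m/m!)(m/n_0)^l$ with $l=|T|+b$, we obtain
$$
\mathbb E\sum_{e:\,T_e=T,\ g\text{ near }e}\mathrm e^{s(e)}
\le\Xi_0\,\mathrm e^{V(g,T)+O(k)}\sum_b\binom{n_1}b\Big(\frac m{n_0}\mathrm e^{-k/2-\psi(g)}\Big)^b . \tag{A.5}
$$
The last sum is at most $\exp(2m^2\mathrm e^{-k/4})\le2$.

To bound $\Xi$ from below, keep only the candidates with $b=0$ and $T_e=T^*$, and use $\frac m2\|\bar y_e\|^2\ge mg^{*\top}\bar y_e-\frac m2\|g^*\|^2$. For background nodes, put $v_i=\exp(g^{*\top}y_i)\le\mathrm e^{4k}$. By Chebyshev's inequality, with probability at least $3/4$,
$$
\sum_iv_i-m\max_iv_i\ge n_0\mathrm e^{\psi(g^*)}-(2\sqrt{n_0}+m)\mathrm e^{4k}\ge\Big(1-\frac1{2m}\Big)n_0\mathrm e^{\psi(g^*)} .
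$$
Let $l=|T^*|$. Choosing distinct indices one at a time shows that the sum of $\prod v_i$ over all $(m-l)$-sets is at least $(\sum v_i-m\max v_i)^{m-l}/(m-l)!$. Moreover, $m!/(m-l)!\ge m^l(1-l^2/m)\ge m^l/2$. Thus, with probability at least $3/4$,
$$
\Xi\ge\Xi_0\exp\{V(g^*,T^*)-O(k)\}. \tag{A.6}
$$
Sum (A.5) over $\mathcal B$, apply Markov's inequality with factor four, and divide by (A.6). ∎

**Lemma A.2.** *Suppose a sampler runs in time $\tau$ and is informative on the admissible instances with these $n$ and $m$. If $P(\text{bad})\le n^{-4}$, then in time $\tau^2\mathrm e^{O(k)}$ we can produce a list that contains a candidate that is not bad, with probability at least $0.9$.*

*Proof.* Candidates made of background nodes give
$$
\Xi\ge\binom{n_0}m\mathrm e^{mk/2-O(k)}\ge\exp\{mk/2+8mk-O(k)\}.
$$
By (A.4), every score is at most $mk/2+3mk+O(k)$. Hence $\max_eP(e)\le n^{-3}$ if $m_0$ is large.

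Let $\beta$ be the integer with $n^2\le\mathrm e^\beta\Xi<\mathrm e\,n^2$. Then $|\beta|\le k^{10}$ and $p(e)\le3n^2P(e)\le1/2$, and the instance is admissible.

Differentiating the score gives $\|\nabla\eta(e)\|^2\le1+4m\kappa\le n/2$. Thus $\operatorname{tr}J\ge1$ implies $\sum_e\min\{p(e),\pi(e)\}\ge2/n$. Bad candidates contribute at most $3n^{-2}$ to this sum, so the others have $\sum\pi(e)\ge1/n$. A run lists at most $\tau$ candidates and therefore succeeds with probability at least $1/(n\tau)$.

We do not know $\beta$, so we make $\lceil3n\tau\rceil$ runs for every integer in $[-k^{10},k^{10}]$, stopping each run after $\tau$ steps. ∎

In both reductions, we compute the coordinates of $z_i$ for background nodes and probes to accuracy $2^{-k}$ and define the balancing nodes from these rational values. Centering is then exact. Each score changes by $o(1)$, which the $O(k)$ terms absorb.

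### A.5 Proof of Theorem 3

We group variables as is usual for slightly superexponential lower bounds (Lokshtanov et al. 2018). Given a graph on $N$ vertices, let $k$ be the least integer with $k\ell\ge N$, where $\ell=\lfloor\frac15\log_3k\rfloor$. Then $k\log k\le6N$ for large $N$. After adding isolated vertices, split the graph into $k$ groups of size $\ell$. Index the $q=3^\ell\le k^{1/5}$ colorings of a group by $\xi\in[q]$, and let $\omega_\xi$ be the planar unit vector at angle $2\pi\xi/q$.

Take $\lambda=\lambda_0$ and $m=k^8$. For each $u<u'$ and each pair $(\xi,\xi')$ that properly colors the union of groups $u$ and $u'$, create $k$ probes with label $(u,u',\xi,\xi')$. Their vector $y$ equals $\sqrt k\,\omega_\xi$ in block $u$, equals $\sqrt k\,\omega_{\xi'}$ in block $u'$, and vanishes elsewhere. Then $D\le k^{3.4}$, so $D^2k\le m$. Set
$$
\Gamma=t_*\sqrt k\,\sin^2\frac\pi{2q}\ge t_*k^{1/10},\qquad
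w=\Gamma-2t_*\sqrt k+k\log I_0(2t_*)+\log\frac{n_0}m .
$$
Since $0\le\log I_0(2t_*)\le4$, we have $w\in[0,13k]$.

For $\chi\in[q]^k$, let $T(\chi)$ consist of the probes with labels $(u,u',\chi_u,\chi_{u'})$. Its size is $L=k\binom k2$ if $\chi$ is a proper coloring of the graph, and at most $L-k$ otherwise.

Given $g$, let $g'$ be a nearest point of $\mathbb T$, and put $d=\|g-g'\|$. Let $\chi_u$ index a direction $\omega_\xi$ nearest to that of $g'_u$. A probe in $T(\chi)$ has $H_j(g')\le\Gamma$. Every other probe is misaligned by at least $\pi/q$ in one block, so it has $H_j(g')\le-\Gamma$. Each $H_j$ is $4\sqrt k$-Lipschitz. By (A.3),
$$
\begin{aligned}
V(g,T)&\le m\Phi_*-c_*md^2+4D\sqrt k\,d+\Gamma\{|T(\chi)|-|T\triangle T(\chi)|\}\\
&\le m\Phi_*+4/c_*+\Gamma\{|T(\chi)|-|T\triangle T(\chi)|\}.
\end{aligned}
$$

Let $\mathcal B$ contain all $(g,T)$ such that $g\in\mathcal N$ and $|T\triangle T(\chi')|\ge k/2$ for every proper $\chi'$. For such a $T$ and any $\chi$, proper or not,
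$$
|T(\chi)|-|T\triangle T(\chi)|\le L-k/4-|T\triangle T(\chi)|/2 .
$$
Summing $\exp\{-\Gamma|T\triangle T(\chi)|/2\}$ over all $T$ gives $(1+\mathrm e^{-\Gamma/2})^D\le2$. Therefore
$$
\sum_{\mathcal B}\mathrm e^{V(g,T)}\le\exp\{m\Phi_*+\Gamma L-\Gamma k/4+O(k\log k)\}. \tag{A.7}
$$

Suppose a proper coloring $\chi^*$ exists. Taking $g^*_u=t_*\omega_{\chi^*_u}$ and $T^*=T(\chi^*)$ gives $V(g^*,T^*)=m\Phi_*+\Gamma L$. Since $\Gamma/\log k\to\infty$, Lemma A.1 yields $P(\text{bad})\le n^{-4}$ with probability at least $1/2$.

If $e$ is not bad, the labels occurring more than $k/2$ times in $e$ are exactly those of a proper coloring. We inspect the list from Lemma A.2 and accept if some entry yields a coloring that we verify to be proper. This accepts a colorable graph with probability at least $0.45$ and never accepts any other graph.

If $\tau=n^{C+c\log m}$, the total time is
$$
\exp\{160ck\log k+O_C(k)\}\le\exp\{(960c+o(1))N\}.
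$$
For small $c$, two repetitions contradict Assumption 1.

Finally, if the graph is not colorable, every candidate is bad. Then (A.5), (A.7), and Markov's inequality give $\Xi\le\Xi_0\exp(m\Phi_*+\Gamma L-\Gamma k/5)$ with probability at least $3/4$. If it is colorable, (A.6) gives $\Xi\ge\Xi_0\exp\{m\Phi_*+\Gamma L-O(k)\}$ with probability at least $3/4$. A factor-two approximation separates these cases, which proves the second claim. ∎

### A.6 Proof of Theorem 4

At fixed order we use no probes and encode the formula in $\lambda$. Fix a large $m$, and let $q=2^\ell$ be the largest power of two not exceeding $\sqrt{\log m}$. Then $\ell\ge\frac12\log\log m$. Split the $N$ variables into $k=\lceil N/\ell\rceil$ groups of size $\ell$, padding the last, and index the assignments of each group by $[q]$.

*Step 1: interpolation.* The normalized Fejér kernel $\mathcal K(t)=q^{-2}|\sum_{j=0}^{q-1}\mathrm e^{\mathrm ijt}|^2$ satisfies $\mathcal K(0)=1$ and $\sum_{\xi\in[q]}\mathcal K(t-2\pi\xi/q)=1$. Given angles $\theta\in\mathbb R^k$, independently give group $u$ the assignment $\xi$ with probability $\mathcal K(\theta_u-2\pi\xi/q)$. Let $U(\theta)$ be the expected number of violated clauses.

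For a satisfiable formula, $U(\theta^*)=0$ at some $\theta^*$. In the other case of Assumption 2, $U\ge\varepsilon_0N$ everywhere. Each clause contributes a trigonometric polynomial with values in $[0,1]$, in at most three angles, and of degree below $q$ in each.

*Step 2: deconvolution.* Let $\theta(y)$ be the vector of polar angles of the blocks of $y$, taking angle zero for a zero block. Let $\mathbb E_g$ denote expectation under the product law proportional to $\exp(g^\top y)\lambda_0(dy)$. For $g\in\mathbb T$,
$$
\mathbb E_g\mathrm e^{\mathrm ij\theta_u(y)}=\rho_j\mathrm e^{\mathrm ij\theta_u(g)},\qquad
\rho_j=\frac{I_{|j|}(2t_*)}{I_0(2t_*)}\ge\frac{t_*^{|j|}}{|j|!\,I_0(2t_*)} .
$$
Divide each Fourier coefficient of $U$ by the corresponding product of factors $\rho_j$. The result is a real function $\widetilde U(y)$ with $\mathbb E_g\widetilde U=U(\theta(g))$ for $g\in\mathbb T$.

Each clause has at most $(2q)^3$ coefficients, all of modulus at most one, and each angle enters at most $d_0\ell$ clauses. Changing one block of $y$ therefore changes $\widetilde U$ by at most $d_0q^{O(q)}$. For large $m$, this is at most $A:=m^{1/8}$.

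*Step 3: the instance.* Let $\lambda$ have density proportional to $\exp(-\widetilde U/\sqrt m)$ with respect to $\lambda_0$. The exponent varies by at most $Ak/\sqrt m\le k/4$, as required. Rejection sampling generates the background nodes in time $\mathrm e^{O(k)}$, with failure probability $o(1)$.

Up to an additive constant, $\psi(g)=\psi_0(g)+\log\mathbb E_g\exp(-\widetilde U/\sqrt m)$. Jensen's inequality and the bounded-differences moment bound (McDiarmid 1989) give
$$
0\le\log\mathbb E_g\exp(-\widetilde U/\sqrt m)+\mathbb E_g\widetilde U/\sqrt m\le A^2k/(8m).
$$
The derivative of $\mathbb E_g\widetilde U$ in the radius $\|g_u\|$ is the covariance of $\mathbb E_g(\widetilde U\mid y_u)$ with a projection of $y_u$. These variables have ranges of length at most $A$ and $4$, so the derivative has modulus at most $A$.

For a satisfiable formula, let $g^*\in\mathbb T$ have angles $\theta^*$. With $d_u=|\|g_u\|-t_*|$, (A.3) gives
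$$
\begin{aligned}
V(g,\emptyset)-V(g^*,\emptyset)&\le-\sqrt m\,U(\theta(g))+\sum_u(\sqrt m\,Ad_u-c_*md_u^2)+A^2k/8\\
&\le-\sqrt m\,U(\theta(g))+O(m^{1/4}k).
\end{aligned}
$$
Let $\mathcal B$ contain the pairs $(g,\emptyset)$ with $g\in\mathcal N$ and $U(\theta(g))\ge\varepsilon_0N/2$. Since $N\ge k$, Lemma A.1 shows that, for large $m$ and with probability at least $1/2$,
$$
P(\text{bad})\le\exp[k\{O(m^{1/4})-\varepsilon_0\sqrt m/2\}]\le n^{-4}.
$$

*Step 4: decision.* For each candidate in the list from Lemma A.2, compute a near point $g$ and evaluate $U(\theta(g))$ to accuracy $\varepsilon_0N/8$. Accept if some value is below $3\varepsilon_0N/4$. This accepts a satisfiable formula with probability at least $0.45-o(1)$ and never accepts in the other case.

If $\tau=O(n^{c\log\log m})$, the total time is
$$
\exp[\{20c\log\log m+O(1)\}k]\le\exp[\{40c+O(1/\ell)+o(1)\}N].
$$
For small $c$ and all sufficiently large fixed $m$, two repetitions contradict Assumption 2. ∎
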